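\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbf{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{HOMOCLINIC TANGENCIES AND THE DATA RATE FOR MEAN SQUARE STABILIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} The minimal data rate for mean square stabilization of an equilibrium is determined for smooth noise-free control-affine systems with bounded states and controls and with an absolutely continuous initial distribution. Under generic conditions on the 2-jet at the equilibrium, it is the largest of the partial sums $\lambda_1+\dots+\lambda_k$ of the ordered real parts of the eigenvalues, taken over those $k$ for which no controlled homoclinic loop has a tangency of index $k$ and no conjugate pair is split. This number can be smaller than the value given by the classical data rate theorem. For rates strictly between the two, the optimal order of the mean square error is $1/t$. Under the same conditions, an orbit homoclinic to a hyperbolic equilibrium, lying within the state constraint, always lowers the rate. This holds in every dimension, for arbitrarily small control ranges, and on both sides of the bifurcation. The rate is computed for small neighborhoods of the orbit and small control ranges, including the case of a Shil'nikov saddle-focus.\medskip

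\textbf{MSC\ 2020: }93C10, 93B05, 94A17, 34C37, 37G15

\section{Introduction}

A controller which is informed about the state through a digital channel can stabilize an unstable equilibrium only if the data rate is large enough. Let $\lambda_1\geq\dots\geq\lambda_d$ be the real parts of the eigenvalues of the linearization. For linear systems the critical rate is
\[
R_+=\sum\nolimits_{\lambda_i>0}\lambda_i ,
\]
for asymptotic as well as for mean square stabilization, cf. Tatikonda and Mitter \cite{TM} and Nair and Evans \cite{NE}. Nair, Evans, Mareels, and Moran \cite{NEMM} obtained the same value for local uniform asymptotic stabilization of nonlinear systems; see Colonius \cite{Col} for exponential stabilization. We show that mean square stabilization of nonlinear systems obeys a different law, in which homoclinic orbits enter.

Beyond the local theory, Da Silva and Kawan \cite{DK} computed the invariance entropy \cite{CK,Kaw} of uniformly hyperbolic control sets. Lower bounds near partially hyperbolic and chaotic sets are due to Kawan and Da Silva \cite{KD} and Kawan \cite{Kaw2}. For stochastic notions of stability, Y\"uksel \cite{Yuk}, Kawan and Y\"uksel \cite{KY}, and Garcia, Kawan, and Y\"uksel \cite{GKY} derived lower bounds from the growth of volumes. Our starting point is the work of Colonius, Hasan, and Rokni Lamouki \cite{CHR}, who construct control sets around homoclinic orbits in dimensions two and three. They name minimal data rates as a reason to study control sets, and they ask about higher dimensions and about the saddle-focus with positive saddle quantity. A set containing an equilibrium and a homoclinic orbit is not uniformly hyperbolic, so the formula of \cite{DK} does not apply there.

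We study systems in $\R^d$ of the form
\begin{equation}
\dot x(t)=f_0(x(t))+\sum_{i=1}^m u_i(t)f_i(x(t)),\qquad u(t)\in U,\quad x(t)\in O,\label{sys}
\end{equation}
where $f_0(0)=0$, the set $O$ is a bounded open neighborhood of $0$, and $U$ is compact and convex with $0\in\mathrm{int}\,U$. The initial state is random with a density, and the aim is $\mathbb{E}|x(t)|^2\to0$. We impose two generic conditions, (H1) and (H2) below, on the 2-jet at the origin. The main result, Theorem \ref{main}, shows that the minimal rate is
\begin{equation}
R_*=\max_{k\in\cI}\,(\lambda_1+\dots+\lambda_k).\label{Rstar}
\end{equation}
Here $\cI$ consists of $0$, $d$, and those $k$ with $\lambda_k>\lambda_{k+1}$ for which no controlled loop at the origin has a tangency of index $k$, cf. Definition \ref{defloop}. Thus only finitely many values are possible, and the global dynamics selects one of them. There are three regimes. Below $R_*$ the error cannot tend to zero. Between $R_*$ and $R_+$ it can be made $O(1/t)$, but not $o(1/t)$. Above $R_+$ it can decay exponentially.

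If the origin is hyperbolic and $O$ contains a homoclinic orbit of the uncontrolled system, then $R_*<R_+$, however small the control range is. Theorem \ref{hom} shows that this persists under bifurcation, and it computes $R_*$ when $O$ is a small neighborhood of the orbit and the controls are small. A planar saddle gives $\max(0,\lambda_1+\lambda_2)$. A saddle-focus in $\R^3$ with one unstable direction gives $\max(0,\lambda_1+2\lambda_2)$.

The proofs adapt several known ideas. That Lyapunov exponents can be averaged in the absence of domination is familiar from $C^1$ dynamics, cf. Bonatti, D\'{\i}az, and Pujals \cite{BDP} and Bochi and Bonatti \cite{BB}. Our use of permutations of flags is modeled on the flag type of a semigroup, due to San Martin and Tonelli \cite{ST}. Quantization along a periodic trajectory goes back to \cite{NEMM,Kaw}, and volume estimates with a small fraction of exceptional times occur in \cite{KY}.

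Section \ref{S2} contains the definitions and hypotheses. Section \ref{S3} describes how controls act on tangent directions, and Section \ref{S4} proves the data rate theorem. Section \ref{S5} applies it to homoclinic bifurcations. Section \ref{S6} treats the example of \cite{CHR} and the Lorenz system, and Section \ref{S7} lists open problems.

\textbf{Notation.} The open ball of radius $\delta$ around $0$ is $\Ball(\delta)$, and $\gl$ is the space of real $d\times d$ matrices. Logarithms are natural. For $G\in\gl$ with singular values $\sigma_i$ we put $J(G)=\prod_i\max(1,\sigma_i)$. This is the norm of the map induced by $G$ on the exterior algebra, hence $J$ is submultiplicative. The letter $C$ denotes constants which may change from line to line.

\section{Data rates and controlled loops\label{S2}}

The vector fields in (\ref{sys}) are $C^\infty$, and $\cU$ is the set of measurable controls with values in $U$. Solutions are denoted by $\varphi(t,x,u)$, and $D\varphi$ is the derivative with respect to $x$. Only trajectories in $O$ matter, so we may cut off the vector fields outside a neighborhood of $\mathrm{cl}\,O$. Then there is $M\geq1$ such that all solutions have speed at most $M$ and, for $t\geq0$,
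\begin{equation}
\|D\varphi(t,x,u)^{\pm1}\|\leq e^{Mt},\qquad\|D\varphi(t,x,u)-D\varphi(t,y,u)\|\leq e^{Mt}|x-y|.\label{M}
\end{equation}
Fix a compact set $K\subset O$ whose points can be steered to $0$ within $O$, and an absolutely continuous probability measure $\mathbb{P}$ on $K$.

\begin{definition}
A strategy assigns to every $x\in K$ a control $u_x\in\cU$ with $\varphi(t,x,u_x)\in O$ for $t\geq0$, such that for every $T$ the map $x\mapsto u_x|_{[0,T]}$ takes a finite number $N(T)$ of values, each on a Borel set. Its rate and its mean square error are
\[
\limsup_{T\to\infty}\frac1T\log N(T)\qquad\text{and}\qquad\cE(t)=\int_K|\varphi(t,x,u_x)|^2\,d\mathbb{P}(x).
\]
\end{definition}

For a coder and a controller connected by a noiseless channel, $N(T)$ is at most the number of possible messages up to time $T$. Hence lower bounds for strategies apply to them. Conversely, the strategies constructed below transmit symbols from prescribed finite alphabets at prescribed times, and we estimate $N(T)$ by the product of the sizes of these alphabets. Thus our upper bounds are average data rates in the usual sense.

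Let $A=Df_0(0)$ and $B=[f_1(0),\dots,f_m(0)]$, and let $\mathfrak z\subset\gl$ be the space of matrices commuting with $A$. Write $D\varphi=(\Id+Y)e^{At}$. Linearizing the equations for $\varphi$ and $Y$ at $x=0$, $u=0$ gives the time-invariant system
\begin{equation}
\dot y=Ay+Bv,\qquad\dot Y=AY-YA+D^2f_0(0)(y,\cdot)+\sum_{i=1}^m v_iDf_i(0).\label{lin}
\end{equation}
The following hypotheses are in force throughout.\smallskip

(H1) The eigenvalues $\mu_1,\dots,\mu_d$ of $A$ are simple, two of them have the same real part only if they are conjugate, and $\mathrm{rank}\,B=m$.

(H2) The system induced by (\ref{lin}) on $\R^d\times(\gl/\mathfrak z)$ is controllable.\smallskip

The next criterion shows that these hypotheses hold for an open and dense set of 2-jets if $1\leq m\leq d$. Let $\xi_i$ be eigenvectors for $\mu_i$, let $\xi_i^*$ be the dual basis, and let $b=f_1(0)$.

\begin{proposition}\label{crit}
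Suppose that the $d^2$ numbers $\mu_i$ and $\mu_i-\mu_j$, $i\neq j$, are distinct, that $\xi_i^*b\neq0$ for all $i$, and that for all $i\neq j$
\[
c_{ij}:=\xi_i^*\left[Df_1(0)\xi_j+D^2f_0(0)\big((\mu_i-\mu_j-A)^{-1}b,\xi_j\big)\right]\neq0.
\]
Then (H2) holds.
\end{proposition}

\begin{proof}
These $d^2$ numbers are the eigenvalues of the induced system. Corresponding left eigenvectors are the forms $\xi_i^*y$ and $\xi_i^*[Y\xi_j+D^2f_0(0)((\mu_i-\mu_j-A)^{-1}y,\xi_j)]$. None of them vanishes on the input vector $(b,Df_1(0))$, so the Hautus test applies.
\end{proof}

We choose linear coordinates in which $A$ is block diagonal with blocks $(\lambda)$ or $\left(\begin{smallmatrix}\lambda&-\omega\\ \omega&\lambda\end{smallmatrix}\right)$, ordered by decreasing $\lambda$. The corresponding coordinate subspaces are also called blocks. The elements of $\mathfrak z$ are block diagonal of the same form. Put
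\[
\Lambda_k=\lambda_1+\dots+\lambda_k,\qquad\Lambda_0=0.
\]
An index $k\in\{1,\dots,d-1\}$ is a \emph{gap} if $\lambda_k>\lambda_{k+1}$. For a gap, the spaces $E_k^+=\mathrm{span}(e_1,\dots,e_k)$ and $E_k^-=\mathrm{span}(e_{k+1},\dots,e_d)$ are invariant under $\mathfrak z$.

\begin{definition}\label{defloop}
A loop of duration $\tau$ is a trajectory $\varphi(t,0,u)\in O$, $t\in[0,\tau]$, with $u\in\cU$ and $\varphi(\tau,0,u)=0$. Its transition matrix is $G=D\varphi(\tau,0,u)$. For a gap $k$, the loop has a tangency of index $k$ if $GE_k^+\cap E_k^-\neq\{0\}$. The set $\cI$ consists of $0$, $d$, and all gaps $k$ such that no loop has a tangency of index $k$.
\end{definition}

A tangency of index $k$ means that the leading principal minor $\Delta_k(G)$ vanishes. Loops can be concatenated. A loop \emph{rests} on a time interval if state and control vanish there. Appending a rest multiplies $G$ by $e^{At}$ and does not affect tangencies.

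With $d_u=\#\{i\mid\lambda_i>0\}$ we have $R_*=\max_{k\in\cI}\Lambda_k\leq R_+=\Lambda_{d_u}$. For a hyperbolic equilibrium, $R_*<R_+$ holds if and only if $d_u\notin\cI$.

\section{Controllability of tangent directions\label{S3}}

This section establishes an alternative. An index in $\cI$ yields a cone condition which is uniform over all trajectories returning close to the origin. An index outside $\cI$ allows us to exchange two growth rates.

A flag is a chain $F=(F_1\subset\dots\subset F_d)$ of subspaces with $\dim F_j=j$. We fix a Riemannian metric on the compact manifold of flags. For a permutation $w$ let $F^w_j=\mathrm{span}(e_{w(1)},\dots,e_{w(j)})$, and let $\cT_w$ be the orbit of $F^w$ under rotations within the two-dimensional blocks. This is a torus or a point. By Gram--Schmidt orthogonalization within the blocks, it is invariant under all invertible block diagonal matrices. The flags in $\bigcup_w\cT_w$ are called \emph{adapted}.

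\begin{lemma}\label{local}
There are $\delta_1>0$ and a closed ball $Q_0\subset O$ such that the following can be achieved by controls $v\in\cU$ with trajectories in $Q_0$.

(i) For $|x|<\delta_1$ and $\|g-\Id\|<\delta_1$ there is $v$ with $\varphi(1,x,v)=0$ and $D\varphi(1,x,v)=zg$ for some invertible $z\in\mathfrak z$. Moreover $\|v\|_\infty\leq C(|x|+\|g-\Id\|)$.

(ii) Let $F$ be adapted, let $x,x'\in\Ball(\delta_1)$, and let the flags $F'$ and $F''$ be $\delta_1$-close to $F$ and $e^AF$, respectively. Then there is $v$ with $\varphi(1,x,v)=x'$ and $D\varphi(1,x,v)F'=F''$.
\end{lemma}

\begin{proof}
The map $(x,v)\mapsto(\varphi(1,x,v),D\varphi(1,x,v)e^{-A})$ is smooth on $\R^d\times L^\infty$. Its derivative with respect to $v$ at $(0,0)$ is the endpoint map $v\mapsto(y(1),Y(1))$ of (\ref{lin}). The image is the reachable subspace $\mathcal R$, and we restrict $v$ to a finite-dimensional space with the same image. By (H2),
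\begin{equation}
\mathcal R+(\{0\}\times\mathfrak z)=\R^d\times\gl.\label{span}
\end{equation}

(i) Put $z=(\Id+\zeta)e^A$ with $\zeta\in\mathfrak z$. For $x=0$ the map
\[
(v,\zeta)\mapsto\big(\varphi(1,x,v),z^{-1}D\varphi(1,x,v)\big)
\]
sends $(0,0)$ to $(0,\Id)$. Its derivative there is $(y(1),e^{-A}(Y(1)-\zeta)e^A)$, which is onto by (\ref{span}). Apply the implicit function theorem.

(ii) Let $\mathcal R_0=\{Y\mid(0,Y)\in\mathcal R\}$. Since $\mathcal R$ is invariant under the drift of (\ref{lin}), we have $[A,\mathcal R_0]\subset\mathcal R_0$. By (\ref{span}), $\mathcal R_0+\mathfrak z=\gl$. Hence $\mathcal R_0$ contains $[A,\gl]$, which equals $\mathfrak z^\perp$ for the trace inner product because $A$ is normal.

The flag $e^AF$ is spanned by an orthonormal basis $b_1,\dots,b_d$ of vectors lying in blocks. For $i>j$ the matrix $b_ib_j^\top+b_jb_i^\top$ belongs to $\mathfrak z^\perp$, since $\zeta+\zeta^\top$ is scalar on each block for $\zeta\in\mathfrak z$. These matrices span a complement of the Lie algebra of the stabilizer of $e^AF$. As $\mathcal R$ also projects onto $\R^d$, the map $v\mapsto(\varphi(1,0,v),D\varphi(1,0,v)F)$ is a submersion at $0$. The implicit function theorem and compactness of the set of adapted flags give the assertion.

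In both parts the controls are small. Hence they lie in $\cU$ and the trajectories stay near $0$.
\end{proof}

\subsection{Indices without tangencies}

For a gap $k$ write $v=v^++v^-\in E_k^+\oplus E_k^-$ and put $\cC_k(a)=\{v\mid|v^-|\leq a|v^+|\}$. For $k=d$ put $E_d^+=\cC_d(a)=\R^d$.

\begin{lemma}\label{cone}
There are $\delta_0,\kappa\in(0,1)$ and $L>1$ with the following property. If $0<k\in\cI$ and $\varphi([0,\tau],x,u)\subset O$ has both endpoints in $\Ball(\delta_0)$, then
\[
D\varphi(\tau,x,u)\,\cC_k(\kappa)\subset\cC_k(L).
\]
\end{lemma}

\begin{proof}
We may assume that $k$ is a gap. Take $\delta_0$, $\kappa$ and $1/L$ small compared with $\delta_1$, and put $\Phi=D\varphi(\tau,x,u)$. Suppose that $v\in\cC_k(\kappa)$ and $\Phi v\notin\cC_k(L)$. Then there are matrices $g_1,g_2$ with
\[
g_1v^+=v,\quad\|g_1-\Id\|\leq\kappa,\qquad g_2\Phi v\in E_k^-,\quad\|g_2-\Id\|\leq1/L.
\]
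By Lemma \ref{local}(ii) we can steer $(0,e^{-A}F^{\mathrm{id}})$ to $(x,g_1F^{\mathrm{id}})$. The derivative $G_1$ along this trajectory satisfies $v\in g_1E_k^+=G_1E_k^+$. Continue along the given trajectory, and return to $0$ with derivative $zg_2$ by Lemma \ref{local}(i). The transition matrix $zg_2\Phi G_1$ of this loop maps a nonzero vector of $E_k^+$ into $E_k^-$. This contradicts $k\in\cI$.
\end{proof}

\begin{remark}\label{unif}
The constants do not depend on $\tau$. Moreover, (H1) and (H2) are open conditions, and $\delta_1$ comes from the implicit function theorem. If the system and the equilibrium depend smoothly on a parameter, then $\delta_0,\kappa,L$ can therefore be chosen locally uniformly.
\end{remark}

\subsection{Indices with tangencies}

In this subsection all loops have integer duration. We write $F\Rightarrow F'$ if the transition matrix of such a loop maps $F$ to $F'$. This relation is transitive. Let $s_k$ denote the transposition of $k$ and $k+1$, as well as its permutation matrix. Let $W$ be the group generated by the $s_k$ with $k\notin\cI$. It consists of the permutations which preserve every interval $\{a+1,\dots,a'\}$ between consecutive elements $a<a'$ of $\cI$.

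\begin{lemma}\label{flags}
There are $\tau_0$ and a compact set $Q\subset O$ such that any flag in $\bigcup_{w\in W}\cT_w$ is mapped to any other by a loop in $Q$ of duration at most $\tau_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: motion within a torus.} The matrix $e^A$ acts on $\cT_w$ by a translation. Hence some power $e^{Al}$, $l\geq1$, moves every point by less than $\delta_1/2$. Rest for time $l-1$ and then apply Lemma \ref{local}(ii). This gives $F\Rightarrow F'$ whenever $F\in\cT_w$ and $F'$ is $\delta_1/2$-close to $F$. By connectedness, $F\Rightarrow F'$ for all $F,F'\in\cT_w$. Lemma \ref{local}(ii) also shows that every flag $\delta_1$-close to $\cT_w$ can be reached from $\cT_w$ and can be steered to $\cT_w$.

\emph{Step 2: $\cT_w\Rightarrow\cT_{s_kw}$ for $k\notin\cI$.} If $k$ is not a gap, the two tori coincide. Otherwise there is a loop with $\Delta_k(G)=0$, and by resting we make its duration an integer.

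The set $\{\Delta_k=0\}\subset\gl$ is the image of a vector space under a polynomial map: write the leading $k\times k$ submatrix as a product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix. The polynomial $\prod_{j\neq k}\Delta_j$ is nonzero at the point $s_k$ of this set, hence on a dense subset. Thus there is $G'$ arbitrarily close to $G$ with $\Delta_j(G')=0$ exactly for $j=k$. By Lemma \ref{local}(i) with $g=G'G^{-1}$, some $zG'$ with $z\in\mathfrak z$ is the transition matrix of a loop.

By the Bruhat decomposition, $G'=n_-Pn_+$ with $n_-$ lower triangular, $n_+$ upper triangular, and $P$ a permutation matrix. Since $\Delta_j(G')=\Delta_j(n_-)\Delta_j(P)\Delta_j(n_+)$, the permutation preserves $\{1,\dots,j\}$ exactly for $j\neq k$. So $P=s_k$, and the flag $F=n_+^{-1}F^w$ satisfies $zG'F=zn_-F^{s_kw}$.

Write $zn_-=nh$ with $n$ block lower unipotent and $h$ block diagonal. Then
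\[
e^{At}zG'F=(e^{At}ne^{-At})\,e^{At}hF^{s_kw}.
\]
Here $e^{At}ne^{-At}\to\Id$ as $t\to\infty$, and $e^{At}hF^{s_kw}\in\cT_{s_kw}$. So this flag approaches $\cT_{s_kw}$. In the same way $e^{-At}F$ approaches $\cT_w$. For a large integer $t$, Step 1 gives
\[
\cT_w\Rightarrow e^{-At}F\Rightarrow F\Rightarrow zG'F\Rightarrow e^{At}zG'F\Rightarrow\cT_{s_kw}.
\]

\emph{Step 3: uniformity.} By Steps 1 and 2, any two flags in $\bigcup_{w\in W}\cT_w$ are related. Cover this set by finitely many $\delta_1$-balls centered in it. For each pair of centers $F,F'$ fix a loop mapping $e^AF$ to $e^{-A}F'$. Preceding and following it by a loop from Lemma \ref{local}(ii), we can map any flag in the first ball to any flag in the second.
\end{proof}

\begin{proposition}\label{cycle}
There is $C_1\geq1$ such that for every $s\geq1$ there is a loop in $Q$ of integer duration $\theta\in[s,s+C_1]$ with the following properties. It rests on all but at most $C_1$ of the intervals $[j,j+1]$, $0\leq j<\theta$. The eigenvalues $\gamma_1,\dots,\gamma_d$ of its transition matrix satisfy
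\begin{equation}
\sum\nolimits_j\max(0,\log|\gamma_j|)\leq R_*\theta+C_1.\label{eig}
\end{equation}
\end{proposition}

\begin{proof}
Let $W=\{w_1,\dots,w_q\}$, put $w_{q+1}=w_1$, and let $T=\lceil s/q\rceil$. For $i=1,\dots,q$, rest for time $T$ and then map $e^{AT}F^{w_i}$ to $F^{w_{i+1}}$ by Lemma \ref{flags}. The resulting loop has duration $\theta\in[qT,qT+q\tau_0]$, and its transition matrix $G$ fixes $F^{w_1}$.

For an invertible $g$ and a flag $F$, let $a_j(g,F)$ be the logarithm of the norm of the induced map $F_j/F_{j-1}\to gF_j/gF_{j-1}$. This quantity is additive under composition. We have $a_j(e^{AT},F^w)=\lambda_{w(j)}T$, and $|a_j|\leq M\tau_0$ for the connecting loops. Since $G$ is triangular with respect to $F^{w_1}$, its eigenvalues can be numbered so that
\[
\log|\gamma_j|=T\sum_{w\in W}\lambda_{w(j)}+O(1)=\theta\bar\lambda_j+O(1).
\]
Here $\bar\lambda_j$ is the mean of the $\lambda_i$ over the interval $\{a+1,\dots,a'\}$ containing $j$. The $\bar\lambda_j$ are nonincreasing. Their partial sums equal $\Lambda_k$ for $k\in\cI$ and are affine in between. Hence $\sum_j\max(0,\bar\lambda_j)=\max_{k\in\cI}\Lambda_k=R_*$.
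\end{proof}

\section{The data rate for mean square stabilization\label{S4}}

We can now state the main result. Note that $R_*$ does not depend on $K$ or $\mathbb{P}$.

\begin{theorem}\label{main}
Consider system (\ref{sys}) in the setting of Section \ref{S2}, assume (H1) and (H2), and let $R_*$ be given by (\ref{Rstar}).

(i) Every strategy with rate less than $R_*$ satisfies $\liminf_{T\to\infty}\frac1T\int_0^T\cE(t)\,dt>0$.

(ii) There is a strategy with rate $R_*$ and $\cE(t)\to0$. For every $R>R_*$ there is a strategy with rate at most $R$ and $\cE(t)=O(1/t)$.

(iii) Every strategy with rate less than $R_+$ satisfies
\[
\liminf_{T\to\infty}\frac1{\log T}\int_0^T\cE(t)\,dt>0.
\]
In particular, its error is not $o(1/t)$.

(iv) For every $R>R_+$ there is a strategy with rate at most $R$ whose error decays exponentially.
\end{theorem}

Assertion (iv) is classical, cf. \cite{NEMM,Col}, and is included for comparison. The proof occupies the next two subsections.

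\subsection{Lower bounds}

We estimate the volume of the set of initial states which one control can serve.

\begin{proposition}\label{vol}
Let $k$ be a gap or $k\in\{0,d\}$, and let $\eta>0$. There are $\delta,\varepsilon,C>0$ such that for all $u\in\cU$ and $T>0$ the following sets have volume at most $Ce^{-(\Lambda_k-\eta)T}$:

(i) the set of $x$ with $\varphi([0,T],x,u)\subset\Ball(\delta)$;

(ii) if $k\in\cI$, the set of $x$ with $\varphi([0,T],x,u)\subset O$ and $\int_0^T|\varphi(t,x,u)|^2dt\leq\varepsilon T$.
\end{proposition}

\begin{proof}
The sets are bounded, so we may assume that $\Lambda_k>\eta$ and that $T$ is large. We first prove (ii). Write $\cC=\cC_k$ and $\pi v=v^+$. For a $k$-plane $E\subset\cC(2L)$ and a matrix $P$, call $|\det(\pi P(\pi|_E)^{-1})|$ the projected Jacobian of $P$ on $E$.

\emph{Step 1: good and bad intervals.} Choose $p\geq1$ with $e^{Ap}\cC(2L)\subset\cC(\kappa/2)$. There is a convex neighborhood $\mathcal V$ of $e^{Ap}$ such that every $P\in\mathcal V$ maps $\cC(2L)$ into $\cC(\kappa)$ and has projected Jacobian at least $e^{(\Lambda_k-\eta/2)p}$ on all $k$-planes in $\cC(2L)$.

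There is $\delta\in(0,\delta_0)$ such that, whenever some trajectory for a control $u$ stays in $\Ball(\delta)$ during $[0,p]$,
\begin{equation}
D\varphi(p,y,u)\in\mathcal V\quad\text{for all }y\in\Ball(\delta).\label{good}
\end{equation}
Indeed, $\cU$ is weak$^*$ compact. The pair $(\varphi,D\varphi)$ solves a control-affine system and hence depends continuously on $(y,u)$ for this topology, cf. \cite[Chapter 4]{ColK}. Let $u$ be a limit of controls violating the claim as $\delta\to0$. Then $\varphi(t,0,u)=0$ on $[0,p]$. So $Bu(t)=0$ almost everywhere, and $u=0$ on $[0,p]$ by (H1). The derivatives therefore converge to $e^{Ap}$, a contradiction.

Let $n=\lfloor T/p\rfloor$. An interval $[jp,(j+1)p]$, $0\leq j<n$, is \emph{good} for $x$ if the trajectory stays in $\Ball(\delta)$ during it, and \emph{bad} otherwise. The speed is bounded, so a bad interval contributes at least some $c_\delta>0$ to $\int|\varphi|^2$. Thus at most $\varepsilon T/c_\delta$ intervals are bad. For small $\varepsilon$ and large $T$ this is less than $n$.

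\emph{Step 2: subdivision.} Fix the set of bad intervals, and let $l$ be their number. Let $t_0$ be the beginning of the first good interval and $t_1$ the end of the last. Choose $c>0$ such that $v\in\cC(L)$ and $|v'-v|\leq c|v|$ imply $v'\in\cC(2L)$.

Consider a maximal run of bad intervals in $[t_0,t_1]$, of total length $\tau$. The trajectory is in $\Ball(\delta)$ at both ends of the run. Cover $\Ball(\delta)$ by at most $e^{C\tau}$ cubes of diameter $ce^{-2M\tau}$, and prescribe the cube containing the state at the beginning of the run. For all runs together there are at most $e^{Cpl}$ choices. Fix one, and let $X\subset\Ball(\delta)$ be the Borel set of the corresponding states at time $t_0$. Let $\Psi$ be the solution map from time $t_0$ to time $t_1$.

\emph{Step 3: $\pi\Psi$ is injective on the intersection of $X$ with each translate of $E_k^+$.} Take two points in such an intersection and follow the difference $v$ of their trajectories. Initially $v\in E_k^+\subset\cC(2L)$. On a good interval $v$ is multiplied by an average of matrices (\ref{good}), so it passes from $\cC(2L)$ to $\cC(\kappa)$.

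At the beginning of a bad run we thus have $v\in\cC(\kappa)$ and $|v|\leq ce^{-2M\tau}$. Let $\Phi$ be the derivative over the run along the first trajectory. Lemma \ref{cone} gives $\Phi v\in\cC(L)$. By (\ref{M}), the difference $v'$ at the end of the run satisfies
\[
|v'-\Phi v|\leq e^{M\tau}|v|^2\leq ce^{-M\tau}|v|\leq c|\Phi v|.
\]
Hence $v'\in\cC(2L)$. By induction, the difference at time $t_1$ is a nonzero vector in $\cC(\kappa)$, and its image under $\pi$ is nonzero.

\emph{Step 4: volumes.} Along a trajectory from $X$, the images of $E_k^+$ under the derivative lie in the same cones. Projected Jacobians multiply along this sequence of planes. A bad run contributes a factor of at least $(1+L^2)^{-k/2}e^{-kM\tau}$. Hence on $X$ the Jacobian of $\pi\Psi$ in the directions $E_k^+$ is at least
\[
\exp\big((\Lambda_k-\eta/2)pn-Cpl\big).
\]
We have $\pi\Psi(X)\subset\Ball(\delta)$. By Step 3, the change of variables formula and Fubini's theorem, $\mathrm{vol}\,X$ is at most a constant divided by this number. Passing from time $t_0\leq pl$ back to time $0$ costs a factor of at most $e^{dMpl}$. Summing over all choices, the volume in (ii) is at most
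\[
Ce^{-(\Lambda_k-\eta/2)pn}\sum_{l\leq\varepsilon T/c_\delta}\binom nl e^{Cpl},
\]
with $C$ independent of $\varepsilon$. For small $\varepsilon$ the sum is at most $e^{\eta T/2}$. This proves (ii).

In (i) all intervals are good. The same argument applies, and Lemma \ref{cone} is not needed.
\end{proof}

\emph{Proof of Theorem \ref{main}(i).} Let the rate be $R<R_*=\Lambda_k$ with $k\in\cI$, and let $0<2\eta<R_*-R$. By Proposition \ref{vol}(ii), the set of $x\in K$ with $\int_0^T|\varphi(t,x,u_x)|^2dt\leq\varepsilon T$ has volume at most $CN(T)e^{-(R_*-\eta)T}$, which tends to zero. Its probability tends to zero by absolute continuity. Hence the lower limit in (i) is at least $\varepsilon$. \hfill$\Box$\medskip

\emph{Proof of Theorem \ref{main}(iii).} Let the rate be $R<R_+$, and let $0<2\eta<R_+-R$. Apply Proposition \ref{vol}(i) with $k=d_u$. For $a>1$ and large $t$, the set of $x\in K$ whose trajectory stays in $\Ball(\delta)$ during $[t,at]$ has volume at most
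\[
Ce^{(R+\eta)at}\,e^{dMt}\,e^{-(R_+-\eta)(a-1)t}.
\]
Fix $a$ so large that this tends to zero as $t\to\infty$. Every other trajectory satisfies $\int_t^{at}|\varphi|^2\geq c_\delta$. Thus $\int_t^{at}\cE\geq c_\delta/2$ for large $t$. Summation over $t=a^j$ proves (iii). \hfill$\Box$

\subsection{Construction of strategies}

The next lemma bounds the number of symbols needed to follow a loop.

\begin{lemma}\label{quant}
There is $C_2$ with the following property. Consider a loop of duration $\tau$ with transition matrix $G$, and radii $r,r'>0$ with $C_2e^{M\tau}r^2\leq r'\leq r$. Then $\Ball(r)$ has a Borel partition into at most $C_2(r/r')^dJ(G)$ cells, each of which is steered into $\Ball(r')$ in time $\tau+1$ by one control. At each time, the trajectories are within distance $C_2e^{M\tau}r$ of the loop preceded by a rest of length one.
\end{lemma}

\begin{proof}
The assumption gives $r\leq1/C_2$. So for $y\in\Ball(r)$, Lemma \ref{local}(i) with $g=\Id$ provides a control $v_y$ of norm $O(r)$ with $\varphi(1,y,v_y)=0$. For $x\in\Ball(r)$ the trajectory under $v_y$ is of size $O(r)$ on $[0,1]$, and
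\[
\varphi(1,x,v_y)=e^A(x-y)+O(r^2).
\]
Afterwards apply the control of the loop. By (\ref{M}) the distance from the loop is at most $Ce^{M\tau}r$, and the endpoint is $Ge^A(x-y)+O(e^{M\tau}r^2)$. For large $C_2$ the endpoint lies in $\Ball(r')$ whenever $|Ge^A(x-y)|<r'/2$.

Choose a maximal set of points $y\in\Ball(r)$ whose images under $Ge^A$ have mutual distances at least $r'/2$. Every $x\in\Ball(r)$ is served by one of them. The images lie in an ellipsoid with semiaxes $\|e^A\|r\sigma_i$, where the $\sigma_i$ are the singular values of $G$. Hence their number is at most $C\prod_i(1+\sigma_ir/r')\leq C(r/r')^dJ(G)$.
\end{proof}

\emph{Proof of Theorem \ref{main}(ii).} We follow longer and longer loops from Proposition \ref{cycle}. Different initial states follow them with different delays, so that at any given time only a small fraction is away from the origin.

\emph{Step 1: reference loops.} For $\nu\geq1$ choose a loop from Proposition \ref{cycle}, with duration $\theta_\nu$ and transition matrix $G_\nu$, and an integer $n_\nu$, in one of two ways:
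\begin{align*}
\text{(a)}\quad&\theta_\nu\in[C_1\nu,C_1(\nu+1)],&&n_\nu=\nu;\\
\text{(b)}\quad&\theta_\nu\in[(1+1/n)^\nu,(1+1/n)^\nu+C_1],&&n_\nu=n\geq3\text{ fixed}.
\end{align*}
For $j\in\{0,\dots,\theta_\nu-1\}$ define the loop $\ell_{\nu,j}$ as follows: rest for time $j$, run through the chosen loop $n_\nu$ times, and rest for time $\theta_\nu-j$. Its duration is $\tau_\nu=(n_\nu+1)\theta_\nu$, and its transition matrix is $G_{\nu,j}=e^{A(\theta_\nu-j)}G_\nu^{n_\nu}e^{Aj}$. We claim that
\begin{equation}
\log J(G_{\nu,j})\leq R_*\tau_\nu+C(n_\nu+\theta_\nu),\label{Jest}
\end{equation}
where $C$ depends only on the system.

Let $H$ be the map induced by $G_\nu$ on the exterior algebra, which has dimension $D=2^d$. Then $1\leq\|H\|\leq e^{dM\theta_\nu}$. By (\ref{eig}), the spectral radius $\varrho$ of $H$ lies in $[1,e^{R_*\theta_\nu+C_1}]$. In Schur form, $H$ is the sum of a diagonal matrix of norm $\varrho$ and a strictly triangular matrix of norm at most $2\|H\|$. Products with at least $D$ strictly triangular factors vanish. Hence $\|H^l\|\leq D(2l\|H\|)^D\varrho^l$ for all $l\geq1$. Submultiplicativity of $J$ now gives (\ref{Jest}).

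\emph{Step 2: the strategy.} Put $r_\nu=e^{-3M\tau_\nu}$. For large $\nu$ we have $\tau_\nu\leq\tau_{\nu+1}\leq\frac32\tau_\nu$. Hence there is $\nu_0$ such that for $\nu\geq\nu_0$ Lemma \ref{quant} applies to $\ell_{\nu,j}$ with $r=r_\nu$ and $r'=r_{\nu+1}$. We may also assume that the tracking error $C_2e^{-2M\tau_\nu}$ is less than $1/\theta_\nu$ and less than the distance from $Q$ to the complement of $O$.

By Lemma \ref{local}(i) and compactness, the times needed to steer the points of $K$ to $0$ within $O$ are bounded. By resting, all points can arrive at a common time $t_{\nu_0}$. By compactness again, finitely many controls steer $K$ within $O$ into $\Ball(r_{\nu_0})$ at this time.

Let $t_{\nu+1}=t_\nu+\tau_\nu+1$, and suppose that all states are in $\Ball(r_\nu)$ at time $t_\nu$. Since $\mathbb{P}$ has no atoms, $K$ has a Borel partition into sets $K_{\nu,j}$, $0\leq j<\theta_\nu$, of probability $1/\theta_\nu$. If the initial state is in $K_{\nu,j}$, apply Lemma \ref{quant} to $\ell_{\nu,j}$. The symbol sent at time $t_\nu$ consists of $j$ and the cell containing the current state. The trajectories stay in $O$ and are in $\Ball(r_{\nu+1})$ at time $t_{\nu+1}$. This defines a strategy.

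\emph{Step 3: error and rate.} Let $t\in[t_\nu,t_{\nu+1}]$. On any given interval $[l,l+1]$ with integer $l$, the loop $\ell_{\nu,j}$ rests unless $l-j$ belongs to one of at most $C_1$ residue classes modulo $\theta_\nu$. So, outside a set of probability at most $C_1/\theta_\nu$, the state at time $t$ has norm at most $1/\theta_\nu$. Since $O$ is bounded,
\begin{equation}
\cE(t)\leq C/\theta_\nu.\label{err}
\end{equation}
At time $t_i$ we need at most $\theta_iC_2(r_i/r_{i+1})^d\max_jJ(G_{i,j})$ symbols. The quotients of the radii telescope, and (\ref{Jest}) yields
\begin{equation}
\log N(t)\leq\log N(t_{\nu_0})+R_*t_{\nu+1}+C\sum_{i=\nu_0}^{\nu}(n_i+\theta_i)+3dM\tau_{\nu+1}.\label{count}
\end{equation}

In case (a), $t_\nu\sim C_1\nu^3/3$ and the last two terms are $O(\nu^2)$. So the rate is at most $R_*$, and $\cE(t)\to0$ by (\ref{err}). By assertion (i) the rate equals $R_*$.

In case (b), $t_\nu\sim n\tau_\nu=n(n+1)\theta_\nu$ and $t_{\nu+1}/t_\nu\to1+1/n$. In (\ref{count}) we have $\sum\theta_i\leq t_{\nu+1}/n$ and $\sum n_i=o(t_\nu)$. So the rate is at most $R_*+C/n$, with $C$ independent of $n$. This is less than $R$ for large $n$, and (\ref{err}) gives $\cE(t)=O(1/t)$. \hfill$\Box$\medskip

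\emph{Proof of Theorem \ref{main}(iv).} Steer $K$ into a small ball as above. Then apply Lemma \ref{quant} repeatedly, with $r'=r/2$, to the loop which rests for a fixed time $\tau$. Since $J(e^{A\tau})=e^{R_+\tau}$, the rate is at most $R_++C/\tau$. The states decay exponentially. \hfill$\Box$

\section{Data rates near homoclinic bifurcations\label{S5}}

As in \cite{CHR}, we now consider smooth families
\begin{equation}
\dot x(t)=f_0(\alpha,x(t))+\sum_{i=1}^mu_i(t)f_i(\alpha,x(t)),\qquad u(t)\in\rho U,\label{fam}
\end{equation}
with $\alpha\in\R$ and $\rho>0$, but in arbitrary dimension. For $\alpha=0$ let the origin be a hyperbolic equilibrium satisfying (H1) and (H2), and let $\psi_t$ be the uncontrolled flow. For small $|\alpha|$ the equilibrium continues to $x_\alpha$, the hypotheses persist, and the gaps do not change. We write $\cI(\alpha,\rho,O)$ for the index set at $x_\alpha$. It can only shrink when $\rho$ or $O$ grows. Hence $R_*$ is a nonincreasing step function of $\rho$ with at most $d-1$ jumps.

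A compact invariant set $\Omega$ has a \emph{dominated splitting of index $k$} if there is a continuous invariant splitting $E^+(x)\oplus E^-(x)$ over $\Omega$ with $\dim E^+=k$ such that $\|D\psi_t|_{E^-}\|\,\|(D\psi_t|_{E^+})^{-1}\|\to0$ uniformly as $t\to\infty$.

\begin{lemma}\label{dom}
(i) Let $\Omega\ni0$ have a dominated splitting of index $k$, $0<k<d$. Then $k\in\cI(\alpha,\rho,O)$ for some open $O\supset\Omega$ and all small $\rho$ and $|\alpha|$.

(ii) Let $O$ contain a forward orbit of $\psi_t$ whose $\omega$-limit set contains $0$ and some other point. Then $d_u\notin\cI(0,\rho,O)$ for every $\rho>0$.
\end{lemma}

\begin{proof}
(i) At the origin, domination forces $k$ to be a gap and $E^\pm(0)=E_k^\pm$. Extend the splitting continuously to a neighborhood of $\Omega$, and let $\mathcal K_x(a)$ be the cone of opening $a$ around $E^+(x)$ defined by it. Choose $\tau$ such that $D\psi_t$ maps $\mathcal K_x(1)$ into $\mathcal K_{\psi_t(x)}(1/2)$ for $x\in\Omega$ and $t\in[\tau,2\tau]$. By continuity, $D\varphi(t,x,u)$ maps $\mathcal K_x(1)$ into $\mathcal K_{\varphi(t,x,u)}(1)$ for these $t$, for $x$ in a neighborhood $O$ of $\Omega$, and for small $\rho$ and $|\alpha|$.

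So every loop at $x_\alpha$ in $O$ of duration at least $\tau$ maps $\mathcal K_{x_\alpha}(1)$ into itself. This cone contains the space $E_k^+$ of $x_\alpha$ and meets its space $E_k^-$ only in $0$. Hence there is no tangency of index $k$. Shorter loops can be prolonged by resting.

(ii) The origin is a saddle, so $k=d_u$ is a gap. Take $\delta<\delta_0$ small. On the sphere $|x|=\delta$, the vector $f_0$ lies in the interior of $\cC_k(\kappa)$ at points of the local unstable manifold, and outside $\cC_k(L)$ at points of the local stable manifold. The orbit has a sequence of passages through $\Ball(\delta)$ whose distances from $0$ tend to zero. Their entry points approach the local stable manifold and their exit points approach the local unstable manifold. Since $D\psi_t$ maps $f_0$ to $f_0$, a segment from a late exit point to a later entry point violates the conclusion of Lemma \ref{cone}.
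\end{proof}

Let $\Gamma$ be an orbit homoclinic to $0$ for $\alpha=0$. For a gap $k$, a number $c\in(\lambda_{k+1},\lambda_k)$, and $x\in\Gamma$ put
\[
E_k^\pm(x)=\{v\mid e^{-ct}D\psi_t(x)v\to0\text{ as }t\to\mp\infty\}.
\]
We use the following standard facts on exponential dichotomies, cf. Coppel \cite{Cop}. They hold because the coefficient matrix $Df_0(\psi_t(x))-c\,\Id$ converges to the hyperbolic matrix $A-c\,\Id$. The spaces $E_k^+(x)$ and $E_k^-(x)$ have dimensions $k$ and $d-k$, and $E_k^\pm(\psi_t(x))\to E_k^\pm$ as $t\to\mp\infty$. If they are complementary, there is a dichotomy on all of $\R$ whose projections converge at both ends to that of $A-c\,\Id$. This is a dominated splitting of index $k$ over $\Gamma\cup\{0\}$. Define
\[
\cI_\Gamma=\{0,d\}\cup\{\text{gaps }k\mid E_k^+(x)\cap E_k^-(x)=\{0\}\}.
\]
This set depends only on the uncontrolled system. It never contains $d_u$, since for $c=0$ the vector $f_0$ lies in both spaces.

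Let $m_u,m_s\in\{1,2\}$ be the numbers of eigenvalues with real parts $\lambda_{d_u}$ and $\lambda_{d_u+1}$, respectively. We call $\Gamma$ \emph{nondegenerate} if $d_u-m_u$ and $d_u+m_s$ belong to $\cI_\Gamma$. These are transversality conditions of the kind used to exclude orbit flips and inclination flips, cf. Homburg and Sandstede \cite{HS}.

\begin{theorem}\label{hom}
Consider a family (\ref{fam}) in $\R^d$ having at $\alpha=0$ an orbit $\Gamma$ homoclinic to a hyperbolic equilibrium $0$ which satisfies (H1) and (H2). Let $O\supset\Gamma\cup\{0\}$ be bounded and open. All eigenvalues below are taken at $x_\alpha$.

(i) For every $\rho>0$ there is $\alpha_0>0$ such that $\cI(\alpha,\rho,O)\subset\cI_\Gamma$ for $|\alpha|<\alpha_0$. Consequently
\begin{equation}
R_*\leq R_+-\min\big(m_u\lambda_{d_u},\,m_s|\lambda_{d_u+1}|\big)<R_+.\label{save}
\end{equation}

(ii) If $O$ is a sufficiently small neighborhood of $\Gamma\cup\{0\}$ and $\rho$ is sufficiently small, then $\alpha_0$ can be chosen so that $\cI(\alpha,\rho,O)=\cI_\Gamma$, hence $R_*=\max_{k\in\cI_\Gamma}\Lambda_k$. If, in addition, $\Gamma$ is nondegenerate, the first inequality in (\ref{save}) is an equality.

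(iii) Fix a small $\alpha$ such that $\{x_\alpha\}$ is maximal among the compact invariant chain transitive subsets of $\mathrm{cl}\,O$ for the uncontrolled system. Then $R_*=R_+$ for all sufficiently small $\rho$.
\end{theorem}

\begin{proof}
(i) Let $k\notin\cI_\Gamma$ be a gap and let $0\neq v\in E_k^+(x)\cap E_k^-(x)$. Take $\delta_0,\kappa,L$ uniformly for small $|\alpha|$, as in Remark \ref{unif}. For large $t$, the points $\psi_{\pm t}(x)$ are in $\Ball(\delta_0)$, the vector $D\psi_{-t}(x)v$ is in the interior of $\cC_k(\kappa)$, and $D\psi_t(x)v\notin\cC_k(L)$. These are open conditions on an orbit segment of finite length in $O$, so they persist for small $|\alpha|$. Lemma \ref{cone} gives $k\notin\cI(\alpha,\rho,O)$.

No index strictly between $d_u-m_u$ and $d_u+m_s$ belongs to $\cI_\Gamma$. The sequence $\Lambda_k$ increases up to $k=d_u$ and decreases afterwards. Hence $R_*\leq\max(\Lambda_{d_u-m_u},\Lambda_{d_u+m_s})$, which is (\ref{save}).

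(ii) The inclusion $\cI_\Gamma\subset\cI(\alpha,\rho,O)$ follows from Lemma \ref{dom}(i). For nondegenerate $\Gamma$, both indices in the last maximum belong to $\cI_\Gamma$.

(iii) Extend the loops periodically. As $\rho\to0$ they are periodic chains of the uncontrolled flow with arbitrarily small jumps. So every Hausdorff limit of loops is a compact invariant chain transitive subset of $\mathrm{cl}\,O$ containing $x_\alpha$. By assumption it equals $\{x_\alpha\}$. Thus for small $\rho$ all loops lie in a prescribed neighborhood of $x_\alpha$. Lemma \ref{dom}(i), applied at this parameter value with $\Omega=\{x_\alpha\}$, shows that all gaps belong to $\cI$.
\end{proof}

\begin{remark}
In the cases discussed in \cite{CHR} one has $d_u=1$ and $R_+=\lambda_1$, and the saddle quantity is $\sigma_0=\lambda_1+\lambda_2$. Theorem \ref{hom}(ii) gives
\[
\begin{array}{ll}
\text{saddle in }\R^2:&R_*=\max(0,\lambda_1+\lambda_2),\\
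\text{saddle in }\R^3,\ \Gamma\text{ nondegenerate}:&R_*=\max(0,\lambda_1+\lambda_2),\\
\text{saddle in }\R^3,\ \Gamma\text{ degenerate}:&R_*=\max(0,\lambda_1+\lambda_2+\lambda_3),\\
\text{saddle-focus in }\R^3:&R_*=\max(0,\lambda_1+2\lambda_2).
\end{array}
\]
Except in the second line, $\cI_\Gamma=\{0,d\}$, so neither $O$ nor $\rho$ has to be small. The last line includes Shil'nikov's case $\sigma_0>0$. Where (iii) applies for all small $\alpha\neq0$, assertions (i) and (iii) show that $R_*$ jumps below $R_+$ at a positive value of $\rho$ which tends to zero with $\alpha$.
\end{remark}

The same number governs invariance near $\Gamma$. The invariance entropy $h_{\mathrm{inv}}(K,Q)$ is the upper exponential growth rate, as $T\to\infty$, of the minimal number of controls needed to keep all points of $K$ in $Q$ during $[0,T]$, cf. \cite{CK,Kaw}.

\begin{corollary}
In the situation of Theorem \ref{hom} let $\alpha=0$ and $\rho_j\to0$. Let $O_j\supset\Gamma\cup\{0\}$ be open sets whose closures converge to $\Gamma\cup\{0\}$ in the Hausdorff metric. Let $K_j\subset O_j$ be compact sets of positive volume whose points can be steered to $0$ within $O_j$ with control range $\rho_jU$. Then, for these control ranges,
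\[
\lim_{j\to\infty}h_{\mathrm{inv}}(K_j,\mathrm{cl}\,O_j)=\max_{k\in\cI_\Gamma}\Lambda_k.
\]
\end{corollary}

\begin{proof}
The upper bound holds for each $j$ by Theorem \ref{main}(ii) and Theorem \ref{hom}(i). For the lower bound fix $O$ and $\rho$ with $\cI(0,\rho,O)=\cI_\Gamma$. Given $k\in\cI_\Gamma$ and $\eta>0$, take $\varepsilon$ from Proposition \ref{vol}.

The integral $S$ of $|x(t)|^2$ along $\Gamma$ is finite. Put $T_0=2(S+1)/\varepsilon$. For large $j$, continuity shows that $\int_0^{T_0}|\varphi|^2\leq S+1$ for all trajectories starting in $\mathrm{cl}\,O_j$ with control range $\rho_jU$. So trajectories remaining in $\mathrm{cl}\,O_j\subset O$ satisfy $\int_0^T|\varphi|^2\leq\varepsilon T$ for $T\geq T_0$. By Proposition \ref{vol}(ii), at least $C^{-1}\mathrm{vol}(K_j)e^{(\Lambda_k-\eta)T}$ controls are needed.
\end{proof}

In particular, one may take for $O_j$ the interiors of control sets shrinking to $\Gamma\cup\{0\}$, as constructed in \cite[Section 4]{CHR}.

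\section{Two examples\label{S6}}

First consider the system studied in \cite[Section 5]{CHR},
\[
\dot x=-x+2y+x^2,\qquad\dot y=(2-\alpha)x-y-3x^2+\tfrac32xy+u(t),\qquad|u(t)|\leq\rho.
\]
For $\alpha=0$ it has a homoclinic orbit on the curve $y^2=x^2(1-x)$. The eigenvalues at the origin are $1$ and $-3$, with $\xi_1=(1,1)^\top$ and $\xi_2=(1,-1)^\top$. For $b=(0,1)^\top$ one finds
\[
(4-A)^{-1}b=\tfrac1{21}(2,5)^\top,\qquad(-4-A)^{-1}b=\tfrac15(2,-3)^\top,
\]
and hence $c_{12}=-1/12$ and $c_{21}=7/4$. So (H1) holds, and (H2) follows from Proposition \ref{crit}.

Let $O$ contain the homoclinic orbit. By Theorem \ref{hom}(i), $R_*=0$ for every $\rho>0$ and all sufficiently small $|\alpha|$, while $R_+$ is close to $1$. This includes the side of the bifurcation on which no limit cycle is created. For the time-reversed system the trace at the origin is $2$ for all $\alpha$. There $R_*=2$, while $R_+$ is close to $3$.

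The second example needs no homoclinic orbit of the uncontrolled system. Consider the Lorenz equations with one additive input,
\[
\dot x=10(y-x)+b_1u,\quad\dot y=28x-y-xz+b_2u,\quad\dot z=xy-\tfrac83z+b_3u,\qquad|u|\leq\rho.
\]
The eigenvalues at the origin are $\mu_{1,3}=(-11\pm\sqrt{1201})/2$ and $\mu_2=-8/3$, and the nine numbers in Proposition \ref{crit} are distinct. We have
\[
D^2f_0(0)(p,q)=(0,\,-p_1q_3-p_3q_1,\,p_1q_2+p_2q_1)^\top.
\]
The vector $\xi_2$ spans the $z$-axis. For $i=1,3$, the third components of $\xi_i$ and $\xi_i^*$ vanish and the other components do not. It follows that none of the linear forms $p\mapsto\xi_i^*D^2f_0(0)(p,\xi_j)$, $i\neq j$, is zero. So (H1) and (H2) hold for all $b\in\R^3$ outside finitely many planes.

By Tucker \cite{Tuc} and Morales, Pacifico, and Pujals \cite{MPP}, the Lorenz attractor is a compact invariant set which contains the origin, has a dense forward orbit, and has a dominated splitting of index $2$. Let $b$ avoid the planes above, let $O$ be a small neighborhood of the attractor, and let $\rho>0$ be small. Lemma \ref{dom} gives $\cI=\{0,2,3\}$. Therefore
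\[
R_*=\frac{\sqrt{1201}-11}{2}-\frac83\approx9.16,\qquad\text{whereas}\qquad R_+\approx11.83.
\]

\section{Conclusions and open problems\label{S7}}

Under (H1) and (H2), the classical data rate is optimal for mean square stabilization of a hyperbolic saddle exactly when every controlled loop keeps the unstable space transversal to the stable space. If some loop does not, rare excursions allow the contraction in stable directions to offset part of the expansion. The price is that the error decays only like $1/t$.

Several questions remain. We have no general formula when (H1) or (H2) fails. Our strategies require exponentially precise positioning, so persistent noise will limit the length of the rests, and one may ask how the optimal error then depends on the rate and the noise level. It would also be interesting to determine the best constant in the $1/t$ law, and to replace the equilibrium by a periodic orbit.

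\begin{thebibliography}{99}
\bibitem{BB} J. Bochi and C. Bonatti, \emph{Perturbation of the Lyapunov spectra of periodic orbits}, Proc. London Math. Soc., 105 (2012).
\bibitem{BDP} C. Bonatti, L. J. D\'{\i}az, and E. R. Pujals, \emph{A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources}, Ann. of Math., 158 (2003).
\bibitem{Col} F. Colonius, \emph{Minimal bit rates and entropy for exponential stabilization}, SIAM J. Control Optim., 50 (2012).
\bibitem{CHR} F. Colonius, A. Hasan, and G. R. Rokni Lamouki, \emph{Controllability near a homoclinic bifurcation}, arXiv:2105.07384.
\bibitem{CK} F. Colonius and C. Kawan, \emph{Invariance entropy for control systems}, SIAM J. Control Optim., 48 (2009).
\bibitem{ColK} F. Colonius and W. Kliemann, \emph{The Dynamics of Control}, Birkh\"auser, 2000.
\bibitem{Cop} W. A. Coppel, \emph{Dichotomies in Stability Theory}, Lecture Notes in Math. 629, Springer, 1978.
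\bibitem{DK} A. Da Silva and C. Kawan, \emph{Invariance entropy of hyperbolic control sets}, Discrete Contin. Dyn. Syst., 36 (2016).
\bibitem{GKY} N. Garcia, C. Kawan, and S. Y\"uksel, \emph{Ergodicity of controlled stochastic nonlinear systems under information constraints: refined bounds via splitting}, arXiv:2109.01968.
\bibitem{HS} A. J. Homburg and B. Sandstede, \emph{Homoclinic and heteroclinic bifurcations in vector fields}, in Handbook of Dynamical Systems, Vol. 3, Elsevier, 2010.
\bibitem{Kaw} C. Kawan, \emph{Invariance Entropy for Deterministic Control Systems}, Lecture Notes in Math. 2089, Springer, 2013.
\bibitem{Kaw2} C. Kawan, \emph{Control of chaos with minimal information transfer}, arXiv:2003.06935.
\bibitem{KD} C. Kawan and A. Da Silva, \emph{Invariance entropy for a class of partially hyperbolic sets}, arXiv:1711.01181.
\bibitem{KY} C. Kawan and S. Y\"uksel, \emph{Invariance properties of controlled stochastic nonlinear systems under information constraints}, arXiv:1901.02825.
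\bibitem{MPP} C. A. Morales, M. J. Pacifico, and E. R. Pujals, \emph{Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers}, Ann. of Math., 160 (2004).
\bibitem{NE} G. N. Nair and R. J. Evans, \emph{Stabilizability of stochastic linear systems with finite feedback data rates}, SIAM J. Control Optim., 43 (2004).
\bibitem{NEMM} G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, \emph{Topological feedback entropy and nonlinear stabilization}, IEEE Trans. Automat. Control, 49 (2004).
\bibitem{ST} L. A. B. San Martin and P. A. Tonelli, \emph{Semigroup actions on homogeneous spaces}, Semigroup Forum, 50 (1995).
\bibitem{TM} S. Tatikonda and S. Mitter, \emph{Control under communication constraints}, IEEE Trans. Automat. Control, 49 (2004).
\bibitem{Tuc} W. Tucker, \emph{A rigorous ODE solver and Smale's 14th problem}, Found. Comput. Math., 2 (2002).
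\bibitem{Yuk} S. Y\"uksel, \emph{Stationary and ergodic properties of stochastic non-linear systems controlled over communication channels}, arXiv:1506.04013.
\end{thebibliography}

\end{document}
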